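# Integrated regression quantiles without density assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a single sample, integrating empirical quantiles removes the need for a density. We determine what remains of this principle when there are covariates. The setting is iid data from a linear quantile model with bounded covariates and non-degenerate scale, and bounded weights that satisfy mild continuity and tail conditions. In this setting, integrated regression quantiles are always $\sqrt n$-consistent. Each of their subsequential limits is an integral of gradients of convex functions along a Brownian bridge. The classical linear representation holds if and only if the design is saturated or the average conditional quantile function is smooth in the mean, in Zygmund's sense, at the levels that carry weight. For unsaturated designs, a density is neither necessary nor sufficient, and some errors with a bounded density yield no limit law at all. For integer-valued errors the limit is explicit, involves the convex hull of the design, and need not be normal.

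## 1 Introduction

Suppose that the conditional quantiles of a loss $Y$ given covariates $X=x$ are $x^\top\beta(u)$, $0<u<1$. Many conditional risk measures are then linear in $x$, with coefficient $\int_0^1J(u)\beta(u)\,du$. Examples include:

- Expected Shortfall (ES), where $J=(1-p)^{-1}\mathbf 1_{(p,1)}$.
- Range-Value-at-Risk and trimmed means, where $J$ is constant on an interval and zero elsewhere.
- Spectral risk measures with a bounded spectrum.

The natural estimator integrates the regression quantiles of Koenker and Bassett (1978),
$$
\hat\beta_n(u)\in\arg\min_b\sum_{i=1}^n\rho_u(Y_i-X_i^\top b),\qquad \rho_u(z)=z\,(u-\mathbf 1\{z<0\}).
$$
Its theory was developed by Koenker and Portnoy (1987) and Gutenbrunner and Jurečková (1992). See Leorato et al. (2012) for the ES, and Hössjer and Karlsson (2022) for a review. The limit theorems known to us assume positive and suitably regular conditional densities. Knight (1998) allows irregular error distributions, but works at a single level.

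Without covariates, no density is needed. Wei and Zitikis (2023) explain this by converting integrated quantiles into integrated cumulative distribution functions (cdf's) and bounding the resulting gap; see also Stigler (1974) and Gribkova et al. (2025). Does integration also make the density unnecessary in regression? We show that it always secures the rate $\sqrt n$, and we find exactly when it secures the classical representation.

Formally, let $(X_i,U_i)$ be iid copies of $(X,U)$, where $U$ is uniform on $(0,1)$ and independent of $X\in\mathbb R^k$. Let $S$ be the support of $X$, and put $m=\mathbb EX$ and $\Sigma=\mathbb EXX^\top$. Three conditions are assumed throughout. The first two are:

**(M1)** $X$ is bounded, its first coordinate is $1$, and $\Sigma$ is non-singular.

**(M2)** $Y=X^\top\beta(U)$, where $\beta$ is left-continuous and $u\mapsto x^\top\beta(u)$ is non-decreasing for every $x\in S$.

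Let $Q=m^\top\beta$ be the average conditional quantile function and $\mu=dQ$ its Lebesgue–Stieltjes measure. If $x^\top b\ge0$ on $S$, then $m^\top b=\mathbb E|X^\top b|\ge c|b|$ with a constant $c>0$. Hence $d\beta=\theta\,d\mu$ for a bounded function $\theta$. The third condition says that the local scale does not degenerate:

**(M3)** For $\mu$-almost every $u$, the vector $\theta(u)$ lies in $\Theta=\{b:x^\top b>0\text{ for all }x\in S\}$.

Conditions (M2) and (M3) hold in every location-scale model $Y=X^\top b+(X^\top\gamma)\xi$ with $\gamma\in\Theta$, whatever the cdf $F$ of the independent error $\xi$. In the *location model* $Y=X^\top b+\xi$, we have $\mu=dF^{-1}$ and $\theta=e_1$, the first unit vector. The design is *saturated* if $S$ has exactly $k$ points, as it does when there are no covariates.

A weight $J$ is *admissible* if it is a bounded Borel function that is continuous $\mu$-almost everywhere, and if each endpoint of $(0,1)$ has a neighbourhood on which either $J$ vanishes or $\sqrt{u(1-u)}$ is $\mu$-integrable. Since $Q(U)=\mathbb E(Y\mid U)$, a moment of order $2+\delta$ in the relevant tail of $Y$ suffices for the integrability. We study
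$$
T_n(J)=\sqrt n\int_0^1J(u)\big(\hat\beta_n(u)-\beta(u)\big)\,du,
$$
where $\hat\beta_n$ is any jointly measurable choice of minimizers.

Section 2 describes the limit points of $T_n(J)$ and gives the exact condition for classical behaviour. Section 3 draws consequences for the ES and for least squares. Section 4 treats discrete errors, and Section 5 concludes. The proofs are collected in Appendix A.

## 2 Foundational results

We begin with the gap
$$
\Gamma_u(g)=\mathbb E\big[\rho_u(Y-X^\top\beta(u)-X^\top g)-\rho_u(Y-X^\top\beta(u))\big],\qquad g\in\mathbb R^k .
$$
When $k=1$ and $Y\sim F$, it equals $\int_{F^{-1}(u)}^{F^{-1}(u)+g}(F(x)-u)\,dx$, which is the extended gap of Wei and Zitikis (2023, Theorem 2.2). Convex conjugation converts integrated cdf's into integrated quantiles, and so we consider
$$
H_n(u,y)=n\sup_g\big\{n^{-1/2}g^\top y-\Gamma_u(g)\big\}. \tag{2.1}
$$
A *continuity interval* is a compact subinterval of $(0,1)$ whose endpoints are not atoms of $\mu$. A Borel function $h(u,y)$, convex in $y$, is a *profile* along a subsequence if, along that subsequence,
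$$
\int_IH_n(u,y)\,du\to\int_Ih(u,y)\,\mu(du)
$$
for all $y\in\mathbb R^k$ and all continuity intervals $I$.

Two convex functions attached to $\theta\in\Theta$ delimit the profiles. The first is
$$
q_\theta(y)=\tfrac12y^\top A_\theta y,\qquad A_\theta=\Big(\mathbb E\frac{XX^\top}{X^\top\theta}\Big)^{-1}.
$$
For the second, let $K_\theta=\{b:0\le x^\top b\le x^\top\theta\text{ for all }x\in S\}$ and $\Psi_\theta(z)=\max_{b\in K_\theta}b^\top z$, and put
$$
j_\theta(y)=\int_0^\infty\big(\Psi_\theta(y-tm)+\Psi_\theta(-y-tm)\big)\,dt. \tag{2.2}
$$
This function is even and homogeneous of degree two. It depends on the design only through $m$ and the convex hull of $S$.

Finally, let
$$
W_n(u)=n^{-1/2}\sum_{i=1}^nX_i\big(u-\mathbf 1\{U_i\le u\}\big),
$$
and let $W$ be its weak limit, the Brownian bridge with covariance $(s\wedge t-st)\Sigma$. Gradients are always taken in $y$.

**Theorem 2.1.** *Assume (M1)–(M3). Every subsequence has a further subsequence along which a profile exists. Along any subsequence with profile $h$, and for every admissible $J$,*
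$$
T_n(J)\to_dT^h(J):=\int_0^1J(u)\,\nabla h(u,W(u))\,\mu(du), \tag{2.3}
$$
*jointly with $W_n\to_dW$. In particular, $T_n(J)=O_{\mathbb P}(1)$. Every profile has the following properties:*

1. *$j_{\theta(u)}\le h(u,\cdot)\le q_{\theta(u)}$ for $\mu$-almost every $u$.*
2. *$h(u,\cdot)=j_{\theta(u)}$ at every atom $u$ of $\mu$.*
3. *$h(u,\cdot)=q_{\theta(u)}$ almost everywhere with respect to the absolutely continuous part $\mu_{\rm ac}$ of $\mu$.*
4. *$T^h(\mathbf 1_I)$ is normal for all continuity intervals $I$ if and only if $h(u,\cdot)$ is a quadratic form for $\mu$-almost every $u$.*

Properties 2 and 3 identify the profile for the usual discrete, continuous and mixed distributions.

**Corollary 2.1.** *If, in addition, $\mu$ has no singular continuous part, then for every admissible $J$,*
$$
T_n(J)\to_d\int_0^1J(u)A_{\theta(u)}W(u)\,\mu_{\rm ac}(du)+\sum_uJ(u)\,\mu(\{u\})\,\nabla j_{\theta(u)}(W(u)).
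$$

The classical theory approximates $T_n(J)$ by the normalized iid sum
$$
L_n(J)=\int_0^1J(u)A_{\theta(u)}W_n(u)\,\mu(du),
$$
whose covariance matrix is
$$
V(J)=\iint J(s)J(t)(s\wedge t-st)A_{\theta(s)}\Sigma A_{\theta(t)}\,\mu(ds)\mu(dt).
$$
Indeed, when there are positive continuous conditional densities $f_x$, we have
$$
A_{\theta(u)}\mu(du)=\big(\mathbb E[XX^\top f_X(X^\top\beta(u))]\big)^{-1}du.
$$
Both $L_n(J)$ and $V(J)$ make sense without densities. The next theorem says when they remain correct.

Following Zygmund (1945), we call $Q$ *smooth in the mean* on an open set $O\subset(0,1)$ if, for every compact interval $I\subset O$,
$$
\int_I|Q(u+t)-2Q(u)+Q(u-t)|\,du=o(t),\qquad t\downarrow0. \tag{2.4}
$$

**Theorem 2.2.** *Assume (M1)–(M3). Let $J$ be admissible, and let $O$ be the interior of $\{J\ne0\}$. The following statements are equivalent:*

1. *$T_n(J)=L_n(J)+o_{\mathbb P}(1)$.*
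2. *$T_n(\mathbf 1_I)\to_d\mathcal N(0,V(\mathbf 1_I))$ for every continuity interval $I\subset O$.*
3. *The design is saturated, or $Q$ is smooth in the mean on $O$.*

Monotonicity alone makes the left-hand side of (2.4) of order $O(t)$. Condition (2.4) holds if $Q$ is locally absolutely continuous, and fails if $Q$ has a jump in $O$ (Lemma A.4). It also holds for certain singular increasing functions (Piranian, 1966; Kahane, 1969), and the corresponding distributions have no density. It is therefore strictly weaker than local absolute continuity, which Beare and Kaji (2025) show to be necessary for convergence of the one-sample quantile process in $L^1$.

**Remark 2.1.** The role of saturation is visible in the dual form of (2.1), given in Lemma A.2. There one minimizes a cost over level shifts $v(x)$ subject to $\mathbb E[Xv(X)]=y$. A saturated design leaves only one such $v$. Any other design leaves a choice, and the minimizer uses it to exploit irregularities of $Q$ on the scale $n^{-1/2}$.

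## 3 An excursion into Expected Shortfall regression

Taking $J=\mathbf 1_{(p,1)}$ in the two theorems gives the following result. The extreme regression quantiles do not have to be trimmed.

**Corollary 3.1.** *Assume (M1)–(M3). Let $Q$ be continuous at $p\in(0,1)$, and let $\mathbb E\,Y_+^{2+\delta}<\infty$ for some $\delta>0$. Then $(1-p)^{-1}\int_p^1\hat\beta_n(u)\,du$ is a $\sqrt n$-consistent estimator of the ES coefficient. If the design is saturated or $Q$ is smooth in the mean on $(p,1)$, then the estimator is asymptotically normal with covariance $(1-p)^{-2}V(\mathbf 1_{(p,1)})$.*

Atoms of the error distribution are flat pieces of $Q$ and are not an obstacle by themselves. Holes in its support are jumps of $Q$, and they do matter.

Without covariates, the integral of all empirical quantiles is the sample mean. The regression analogue would be least squares. In the location model, $L_n(1)=\Sigma^{-1}n^{-1/2}\sum_iX_i(\xi_i-\mathbb E\xi)$, which is the linear term of the least squares estimator $\hat b_n$. Theorem 2.2 therefore gives the next result.

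**Corollary 3.2.** *In the location model, assume (M1) and $\int\sqrt{F(1-F)}\,dx<\infty$. Then*
$$
\int_0^1\hat\beta_n(u)\,du=\hat b_n+o_{\mathbb P}(n^{-1/2})
$$
*if and only if the design is saturated or $F^{-1}$ is smooth in the mean on $(0,1)$.*

For one sample, it is enough that the cdf be continuous and strictly increasing at the $p$th quantile, with a finite second moment in the upper tail (Wei and Zitikis, 2023, Corollary 3.3). In regression, much stronger assumptions of this kind are not enough.

**Theorem 3.1.** *Fix $p\in[0,1)$ and an unsaturated design satisfying (M1). There is an error distribution on $[0,2]$, with a strictly increasing cdf and a density bounded by $1$, such that in the location model $T_n(\mathbf 1_{(p,1)})$ does not converge in distribution.*

## 4 Discrete errors and the shape of the design

For integer-valued errors, $\mu$ is purely atomic and the limit is governed by $j_\theta$. By Theorem 2.1, normality over all continuity intervals amounts to $j_\theta$ being quadratic. This is a geometric question about the convex hull $\mathcal C$ of $S$.

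**Theorem 4.1.** *Assume (M1), and let $\theta\in\Theta$.*

1. *If $\mathcal C$ is a simplex, then $j_\theta$ is quadratic. It equals the function $q_\theta$ of the design that is supported on the vertices of $\mathcal C$ and has mean $m$.*
2. *If $\mathcal C$ is a polytope but not a simplex, then $j_\theta$ is not quadratic, for Lebesgue-almost every position of $m$ in $\mathcal C$.*
3. *Let $X=(1,Z)$ with $\mathbb EZ=0$, and let the convex hull of the support of $Z$ be the unit ball of a norm $\|\cdot\|$. Then $j_{e_1}(y_1,y')=(y_1^2+\|y'\|^2)/2$. This is quadratic if and only if the ball is an ellipsoid.*

To illustrate, take the location model with $J=1$ and a non-degenerate bounded integer-valued error. Let there be one covariate, uniform on $[-1,1]$. The slope is then asymptotically normal, but its asymptotic variance is one ninth of that of least squares.

Next, let $Z$ be uniform on $\{-1,1\}^{k-1}$ with $k\ge3$, and let $\xi$ be Bernoulli$(1/2)$. The normalized errors of the least squares slopes converge to $G/2$, where $G$ is a standard normal vector. The norm in Theorem 4.1 is the maximum norm. Hence the limit for the integrated regression quantile slopes is obtained from $G/2$ by keeping its coordinate of largest modulus and setting all the others to zero. Each marginal limit law has an atom of mass $1-1/(k-1)$ at zero.

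In both examples the jumps reduce the asymptotic error. This is a general fact about the location model.

**Theorem 4.2.** *In the location model, assume (M1), and let $\mu$ have no singular continuous part. Let $J\ge0$ be admissible, and let $T$ be the limit in Corollary 2.1. Then*
$$
\mathbb E[T^\top\Sigma T]\le\operatorname{tr}(\Sigma V(J)).
$$
*The inequality is strict if the design is unsaturated and $J$ is positive at some atom of $\mu$.*

## 5 Concluding notes

Without covariates, integration delivers both the rate $\sqrt n$ and the linear representation. Under (M1)–(M3) and for admissible weights, the rate survives in full. The representation survives for all distributions only in saturated designs, and otherwise requires exactly condition (2.4).

Some questions remain. Our tail condition is slightly stronger than a second moment, and we do not know whether it can be weakened. Statement 2 of Theorem 2.2 concerns all subintervals, and we have not excluded in general an accidental coincidence of limit laws for a single weight. Unbounded covariates, dependent data and misspecified models are not treated.

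## Appendix A. Proofs

Write $\varepsilon=n^{-1/2}$, $\hat g(u)=\hat\beta_n(u)-\beta(u)$ and $\omega(u,\delta)=\mu([u-\delta,u+\delta])$. Constants $C$ may change from line to line. For continuity intervals $I$, Fubini's theorem gives
$$
\delta^{-1}\int_I\omega(u,\delta)\,du\to2\mu(I),\qquad\delta\downarrow0. \tag{A.1}
$$

Let $P$ and $P_n$ be the law and the empirical law of $(X,U)$. Put $\zeta_u=Y-X^\top\beta(u)$ and
$$
r_{u,g}=(X^\top g-\zeta_u)_+\mathbf 1\{U>u\}+(\zeta_u-X^\top g)_+\mathbf 1\{U\le u\}.
$$
We have $\zeta_u\ge0$ when $U>u$ and $\zeta_u\le0$ otherwise. This gives $0\le r_{u,g}\le C|g|$, as well as the following form of Knight's (1998) identity, which permits ties:
$$
\rho_u(\zeta_u-X^\top g)-\rho_u(\zeta_u)=X^\top g\,(\mathbf 1\{U\le u\}-u)+r_{u,g}.
$$
Thus $\Gamma_u(g)=Pr_{u,g}$, and $\hat g(u)$ maximizes $\varepsilon g^\top W_n(u)-P_nr_{u,g}$. In particular,
$$
P_nr_{u,\hat g(u)}\le\varepsilon|W_n(u)|\,|\hat g(u)|. \tag{A.2}
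$$

### Auxiliary lemmas

Choose linearly independent $x_1,\dots,x_k\in S$ and small balls $B_l$ around them. There is $c>0$ such that, for every $g$, some $B_l$ satisfies either $x^\top g\ge2c|g|$ throughout or $x^\top g\le-2c|g|$ throughout. Put $b_0=\min_l\mathbb P(X\in B_l)>0$. We call $B_l\times(u-\delta,u]$ and $B_l\times(u,u+\delta]$ the *$(u,\delta)$-cells*.

**Lemma A.1.** *Let $P'$ be $P$ or $P_n$, and let $0<\delta<\min(u,1-u)$. If every $(u,\delta)$-cell has $P'$-mass at least $t>0$, and $P'r_{u,g}\le ct|g|$, then $|g|\le C\omega(u,\delta)$.*

*Proof.* On all the cells, $|\zeta_u|\le C\omega(u,\delta)$. On one of them, therefore, $r_{u,g}\ge2c|g|-C\omega(u,\delta)$. Hence $t(2c|g|-C\omega(u,\delta))\le ct|g|$. ∎

For $P'=P$, the lemma gives
$$
\Gamma_u(g)\le a|g|\ \Longrightarrow\ |g|\le C\omega(u,Ca),\qquad 0<Ca<\min(u,1-u). \tag{A.3}
$$
Let $u$ range over a compact subinterval of $(0,1)$, and let $|y|,|y'|\le M$. For large $n$, it follows that the supremum in (2.1) is attained and
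$$
|H_n(u,y)-H_n(u,y')|\le C|y-y'|\,\varepsilon^{-1}\omega(u,CM\varepsilon). \tag{A.4}
$$

Let $\mathcal V(y)$ be the set of bounded Borel functions $v$ on $S$ with $\mathbb E[Xv(X)]=y$. We abbreviate $v(X)$ to $v$. This set contains
$$
\bar v(x)=x^\top\Sigma^{-1}y\quad\text{and}\quad v_{\theta,y}(x)=\frac{x^\top A_\theta y}{x^\top\theta},
$$
and $q_\theta(y)=\frac12\mathbb E[v_{\theta,y}^2X^\top\theta]$. The matrices $A_{\theta(u)}$ are bounded because $\theta(u)$ is.

Put $\kappa(s,a)=(a-s)_+$ for $s\ge0$ and $\kappa(s,a)=(s-a)_+$ for $s<0$, so that $\int\kappa(s,a)\,ds=a^2/2$. When $0\le u+\varepsilon v\le1$, define
$$
\begin{aligned}
D_n(u,v)&=\varepsilon^{-2}\,\mathbb E\int_u^{u+\varepsilon v}X^\top(\beta(t)-\beta(u))\,dt\\
&=\varepsilon^{-1}\int\mathbb E\Big[\kappa\Big(\frac{t-u}\varepsilon,v\Big)X^\top\theta(t)\Big]\mu(dt).
\end{aligned} \tag{A.5}
$$
For a fixed bounded $v$ and a continuity interval $I$, Fubini's theorem gives
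$$
\int_ID_n(u,v)\,du\to\tfrac12\int_I\mathbb E[v^2X^\top\theta(t)]\,\mu(dt). \tag{A.6}
$$

The next lemma is a population form of the duality between regression quantiles and rank scores (Gutenbrunner and Jurečková, 1992).

**Lemma A.2.** *Whenever the supremum in (2.1) is attained, $H_n(u,y)$ is the minimum of $D_n(u,v)$ over $v\in\mathcal V(y)$ with $0\le u+\varepsilon v\le1$.*

*Proof.* Let $\gamma_x(a)=\int_u^{u+a}x^\top(\beta(t)-\beta(u))\,dt$ on $[-u,1-u]$, and $\gamma_x=\infty$ elsewhere. This function is convex and lower semicontinuous. Its conjugate satisfies $\gamma_x^*(x^\top g)=\mathbb E(r_{u,g}\mid X=x)$. Fenchel's inequality gives $H_n(u,y)\le D_n(u,v)$.

If $g$ attains the supremum, then $\varepsilon y\in\partial\Gamma_u(g)$. This subdifferential is the set of vectors $\mathbb E[Xa(X)]$ with $a(x)\in\partial\gamma_x^*(x^\top g)$. Indeed, both sets are compact and convex, and both have the directional derivative of $\Gamma_u$ at $g$ as their support function. For the corresponding $v=a/\varepsilon$, Fenchel's inequality is an equality. ∎

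**Lemma A.3.** *Every subsequence has a further subsequence with a profile. Every profile satisfies $0\le h(u,y)\le C|y|^2$ and $|\nabla h(u,y)|\le C|y|$ for $\mu$-almost every $u$. Let $J$ be admissible with compact support in $(0,1)$, and let measurable functions $y_n$ converge uniformly to a continuous function $y$. Then, along the subsequence,*
$$
\int J(u)H_n(u,y_n(u))\,du\to\int J(u)h(u,y(u))\,\mu(du).
$$

*Proof.* We have $H_n\ge0$ and $H_n(u,0)=0$. By (A.1) and (A.4), $\limsup_n\int_IH_n(u,y)\,du\le C|y|^2\mu(I)$. A diagonal argument gives vague limits $h(u,y)\mu(du)$ of $H_n(u,y)\,du$ for all rational $y$.

Convexity, and the Lipschitz constant $CM$ on $\{|y|\le M\}$, pass to the densities outside one $\mu$-null set. Extend $h$ to all $y$ by continuity. By (A.4), it is a profile.

For constant $y_n=y$, the last assertion holds because the discontinuities of $J$ are null for the limit measure. In general, approximate $y$ uniformly by step functions whose jumps avoid the atoms of $\mu$, and use (A.1) and (A.4). ∎

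For a finite signed measure $\pi$ on $\mathbb R$ and a real $f\in L^1(\mathbb R)$, put
$$
\pi_\varepsilon f(u)=\varepsilon^{-1}\int f\Big(\frac{t-u}\varepsilon\Big)\pi(dt),\qquad N(f,\pi)=\limsup_{\varepsilon\downarrow0}\|\pi_\varepsilon f\|_1 .
$$
Then $N$ is a seminorm in each argument, and $N(f,\pi)\le\|f\|_1\|\pi\|$, where $\|\pi\|$ is the total variation. Dilations act continuously on $L^1$, so the upper limit is the same along $\varepsilon=n^{-1/2}$ as along the reals.

Let $f_*=\mathbf 1_{[0,1)}-\mathbf 1_{[-1,0)}$, and call $\pi$ *flat* if $N(f_*,\pi)=0$. The flat measures form a subspace that is closed in total variation.

**Lemma A.4.**

1. *Let $f,f'\in L^1$ have integral zero, with $f\ne0$. For each $\eta>0$ there is $C$ such that $N(f',\pi)\le\eta\|\pi\|+CN(f,\pi)$ for all $\pi$.*
2. *$Q$ is smooth in the mean on $O$ if and only if $\mathbf 1_B\mu$ is flat for every Borel set $B$ with compact closure in $O$. It suffices to check open intervals $B$.*
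3. *Absolutely continuous measures are flat, and point masses are not.*

*Proof.* For $a>0$, we have $N(f(a\,\cdot+b),\pi)=N(f,\pi)/a$. For part 1, it is thus enough to show that the functions $f(a\,\cdot+b)$ span a dense subspace of the $L^1$ functions with integral zero.

Let $\varphi\in L^\infty$ annihilate all of them. By Wiener's theorem (Rudin, 1991, Theorem 9.3), the Fourier transform of $\varphi$ is supported in the common zero set of their Fourier transforms. Since $f$ is real and non-zero, this set is $\{0\}$. Hence $\varphi$ is a bounded polynomial, and so a constant. The Hahn–Banach theorem proves part 1.

Next, $\mu_\varepsilon f_*(u)=\varepsilon^{-1}(Q(u+\varepsilon)-2Q(u)+Q(u-\varepsilon))$. For $\varphi\in C_c(O)$, uniform continuity gives $\|(\varphi\mu)_\varepsilon f_*-\varphi\cdot\mu_\varepsilon f_*\|_1\to0$. Thus (2.4) holds if and only if all such $\varphi\mu$ are flat. Both $C_c(O)$ and the indicators of the stated intervals span dense subspaces of $L^1(O,\mu)$, which proves part 2.

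Finally, measures with densities in $C_c^1$ are flat, and they are dense among the absolutely continuous measures. A unit point mass has $N(f_*,\pi)=2$. ∎

**Lemma A.5.** *Let $B$ be a Borel set with compact closure in $(0,1)$, and suppose that $\mathbf 1_{B'}\mu$ is flat for all Borel sets $B'\subset B$. Then every profile satisfies $h(u,\cdot)\ge q_{\theta(u)}$ for $\mu$-almost every $u\in B$.*

*Proof.* Fix $y$ and $\theta_0\in\Theta$. Let $\pi$ be the restriction of $\mu$ to $\{u\in B:\theta(u)-\theta_0\in\Theta\}$. Put
$$
\Lambda_u(a)=\pi_\varepsilon[\kappa(\cdot,a)](u),\qquad d(u)=2\Lambda_u(1).
$$
Then $d(u)\,du$ has mass $\|\pi\|$ and converges weakly to $\pi$. Also $D_n(u,v)\ge\mathbb E[X^\top\theta_0\,\Lambda_u(v)]$.

Let $v_0=v_{\theta_0,y}$, $M=1+\sup|v_0|$ and
$$
\Delta(u)=\sup_{|a|\le M}\big|\Lambda_u(a)-d(u)a^2/2\big|.
$$
For each fixed $a$, the expression under the supremum tends to zero in $L^1(du)$, by part 1 of Lemma A.4. Since $\Lambda_u$ is monotone on each half-line, approximation on finite grids gives $\|\Delta\|_1\to0$.

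Suppose that $\Delta(u)\le d(u)/4$, and let $|a_0|\le M-1$. The convex function
$$
a\mapsto\Lambda_u(a)-d(u)(aa_0-a_0^2/2)
$$
is within $\Delta(u)$ of $d(u)(a-a_0)^2/2$ on $[-M,M]$. Its values at $\pm M$ are therefore at least its value at $a_0$, and so it is at least $-\Delta(u)$ on all of $\mathbb R$.

Take $a=v(X)$ and $a_0=v_0(X)$, where $v\in\mathcal V(y)$. Since $\mathbb E[X^\top\theta_0\,vv_0]=2q_{\theta_0}(y)$, Lemma A.2 yields
$$
H_n(u,y)\ge d(u)q_{\theta_0}(y)-C\Delta(u).
$$
When $\Delta(u)>d(u)/4$, the same bound holds with $C\ge4q_{\theta_0}(y)$, because $H_n\ge0$.

In the limit, $h(u,y)\ge q_{\theta_0}(y)$ for $\pi$-almost every $u$. Let $y$ and $\theta_0$ range over rational vectors. By (M3), those $\theta_0\in\Theta$ with $\theta(u)-\theta_0\in\Theta$ come arbitrarily close to $\theta(u)$. ∎

**Lemma A.6.** *If $\int_{[1/2,1)}\sqrt{1-u}\,\mu(du)<\infty$, then for every $z>0$,*
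$$
\lim_{a\downarrow0}\limsup_n\mathbb P\Big(\sqrt n\int_{1-a}^1|\hat g(u)|\,du>z\Big)=0.
$$
*The symmetric statement holds at zero.*

*Proof.* Write $s=1-u\le1/4$. For $\delta\le s/2$, let $\mathcal E(u,\delta)$ be the event that every $(u,\delta)$-cell has $P_n$-mass at least $b_0\delta/2$ and that $\varepsilon|W_n(u)|\le cb_0\delta/2$. On this event, $|\hat g(u)|\le C\omega(u,\delta)$ by (A.2) and Lemma A.1. Chebyshev's inequality gives
$$
\mathbb P(\mathcal E(u,\delta)^c)\le Cs/(n\delta^2).
$$

Fix a large $R$. Let $\Omega_R$ be the event that $\mathcal E(1-s,s/2)$ occurs for all $s\in[R/n,1/4]$. For bounded $f$, the process $s^{-1}P_n[f(X)\mathbf 1\{U>1-s\}]$ is a reverse martingale in $s$, with mean $\mathbb Ef(X)$ and variance at most $C/(ns)$. Take for $f$ the indicators of the $B_l$ and the coordinates of $X$. If these processes stay within a small fixed distance of their means on $[R/(2n),1]$, then $\Omega_R$ occurs. Doob's inequality thus gives $\mathbb P(\Omega_R^c)\le C/R$.

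Let $\tau(u)$ be the infimum of those $\delta\in(0,s/2]\cap s\mathbb Q$ for which $\mathcal E(u,\delta)$ occurs. For $s\ge R/n$, we have $|\hat g(u)|\le C\omega(u,\tau(u))$ on $\Omega_R$, and
$$
\mathbb P\big(\Omega_R,\ \tau(u)\ge|t-u|\big)\le\min\Big(1,\frac{Cs}{n(t-u)^2}\Big)\mathbf 1\{|t-u|\le s/2\}.
$$
The indicator forces $s\le2(1-t)\le3s$. Integrating first in $u$ and then against $\mu(dt)$, we obtain
$$
\mathbb E\Big[\mathbf 1_{\Omega_R}\sqrt n\int_{1-a}^{1-R/n}|\hat g(u)|\,du\Big]\le C\int_{[1-2a,1)}\sqrt{1-t}\,\mu(dt). \tag{A.7}
$$

Now let $s<R/n$, $b=\hat\beta_n(u)$ and $Y^*=\max(0,Y_1,\dots,Y_n)$. Comparing the objective at $b$ with that at $Y^*e_1$ gives
$$
sP_nX^\top b+P_n(Y-X^\top b)_+\le sY^*.
$$
Hence $P_nX^\top b\le Y^*$. Since $Y\ge-C$ on $\{U>1/2\}$, we also get
$$
P_n\big[(X^\top b)_-\mathbf 1\{U>1/2\}\big]\le C+s(Y^*+C|b|).
$$
Uniformly over unit vectors $w$, the law of large numbers gives
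$$
P_nX^\top w+4P_n\big[(X^\top w)_-\mathbf 1\{U>1/2\}\big]\to\mathbb E|X^\top w|,
$$
and the limit is bounded away from zero. So, with probability tending to one, $|\hat\beta_n(u)|\le C(1+Y^*)$ for all $u>1-R/n$.

The tail assumption and dominated convergence imply $|\beta(1-s)|=o(s^{-1/2})$. Therefore $Y^*=o_{\mathbb P}(\sqrt n)$ and $\sqrt n\int_{1-R/n}^1|\hat g|\,du=o_{\mathbb P}(1)$. Combine this with (A.7), let $a\downarrow0$, and then let $R\to\infty$. The argument at zero is symmetric. ∎

### Proof of Theorem 2.1

Profiles exist by Lemma A.3. We fix one and work along its subsequence.

*Convergence.* A finite convex function is differentiable almost everywhere, and $W(u)$ has a density. By Fubini's theorem, almost surely $\nabla h(u,W(u))$ exists for $\mu$-almost every $u$. Moreover, $\mathbb E|\nabla h(u,W(u))|\le C\sqrt{u(1-u)}$, so the integral in (2.3) converges absolutely.

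First let $J\ge0$ have compact support in $(0,1)$. We use a convexity argument in the spirit of Pollard (1991).

Each set $\{r_{u,g}>s\}$, $s\ge0$, is a union of two intersections of two half-spaces in the variables $(X,Y,U)$. These sets thus form a Vapnik–Chervonenkis class. For such a class, the relative deviation inequalities (Boucheron et al., 2005, Theorem 5.1) give, with probability tending to one and simultaneously for all its members $A$,
$$
|P_nA-PA|\le C\big(\sqrt{PA\,\log n/n}+\log n/n\big).
$$
With $\eta=n^{-1/5}$, the right-hand side is at most $\eta PA+o(\eta\varepsilon)$. Integration over $0\le s\le C|g|$ yields, for large $n$,
$$
|P_nr_{u,g}-\Gamma_u(g)|\le\eta\big(\Gamma_u(g)+\varepsilon|g|\big)\quad\text{for all }u,g. \tag{A.8}
$$

Suppose that (A.8) holds and $\sup|W_n|\le M$, and let constants depend on $M$. For $u$ in the support of $J$, let $g_0$ maximize $\varepsilon g^\top W_n(u)-\Gamma_u(g)$. By (A.2) and (A.8), both $g=g_0$ and $g=\hat g(u)$ satisfy $\Gamma_u(g)\le2(M+1)\varepsilon|g|$. By (A.3), both have norm at most $C\omega(u,C\varepsilon)$. Together with (A.1), this shows that $T_n(J)$ is tight.

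At these two points, the error in (A.8) is at most $C\eta\varepsilon\,\omega(u,C\varepsilon)$. Hence $\hat g(u)$ maximizes $\varepsilon g^\top W_n(u)-\Gamma_u(g)$ up to twice that error. Inserting $\hat g(u)$ into the definition of $H_n(u,W_n(u)+w)$, we find
$$
\sqrt n\,w^\top\hat g(u)\le H_n(u,W_n(u)+w)-H_n(u,W_n(u))+C\eta\,\varepsilon^{-1}\omega(u,C\varepsilon).
$$
Multiply by $J$ and integrate. The last term contributes $O(\eta)$, and $M$ is arbitrary. By Lemma A.3 and the extended continuous mapping theorem, every weak limit point $(T,W)$ of $(T_n(J),W_n)$ satisfies
$$
w^\top T\le\int J(u)\big[h(u,W(u)+w)-h(u,W(u))\big]\mu(du)
$$
almost surely, for all rational $w$. Replace $w$ by $w/l$, multiply by $l$, and let $l\to\infty$. This gives $w^\top T\le w^\top T^h(J)$ for all such $w$, and so $T=T^h(J)$.

Since the limit is a function of $W$, the convergence is joint over finitely many weights. It therefore extends to signed weights with compact support. Truncation at non-atoms of $\mu$ and Lemma A.6 extend it to all admissible weights.

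*Property 1.* Lemma A.2 and (A.6) give $h(u,y)\le\frac12\mathbb E[v_{\theta_0,y}^2X^\top\theta(u)]$ almost everywhere, for all rational $y$ and rational $\theta_0\in\Theta$. Letting $\theta_0\to\theta(u)$ proves the upper bound.

The map $z\mapsto\inf_{v\in\mathcal V(z)}\mathbb E[v_+X^\top\theta]$ is finite and sublinear. It is thus the support function of the set of $b$ such that $\mathbb E[vX^\top b]\le\mathbb E[v_+X^\top\theta]$ for all bounded $v$. This set is $K_\theta$. Consequently,
$$
\psi_\theta(s,y):=\inf_{v\in\mathcal V(y)}\mathbb E[\kappa(s,v)X^\top\theta]=
\begin{cases}\Psi_\theta(y-sm),&s\ge0,\\ \Psi_\theta(sm-y),&s<0,\end{cases} \tag{A.9}
$$
and $\int\psi_\theta(s,y)\,ds=j_\theta(y)$. The choice $v=\bar v$ shows that $\psi_{\theta(t)}(\cdot,y)$ is bounded and has bounded support, uniformly in $t$. By Lemma A.2,
$$
H_n(u,y)\ge\varepsilon^{-1}\int\psi_{\theta(t)}\big((t-u)/\varepsilon,y\big)\,\mu(dt).
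$$
Integrating over continuity intervals and passing to the limit proves the lower bound.

*Property 2.* Let $u_0$ be an atom inside a continuity interval $I$, and let $M>\sup|\bar v|$. For $|u-u_0|>M\varepsilon$, the atom does not contribute to $D_n(u,\bar v)$. Such $u$ therefore contribute at most $C\mu(I\setminus\{u_0\})+o(1)$ to $\int_IH_n(u,y)\,du$.

The remaining $u$ contribute $\int_{-M}^M\varepsilon H_n(u_0-\varepsilon s,y)\,ds$, and this integrand is bounded. For each fixed $v\in\mathcal V(y)$,
$$
\varepsilon D_n(u_0-\varepsilon s,v)\to\mu(\{u_0\})\,\mathbb E[\kappa(s,v)X^\top\theta(u_0)].
$$
So the upper limit of the integrand is at most $\mu(\{u_0\})\psi_{\theta(u_0)}(s,y)$. The reverse Fatou lemma gives
$$
\int_Ih(u,y)\,\mu(du)\le\mu(\{u_0\})j_{\theta(u_0)}(y)+C\mu(I\setminus\{u_0\}).
$$
Shrink $I$ to $u_0$ and use property 1.

*Property 3.* Choose a Borel set that carries $\mu_{\rm ac}$ and is null for the singular part of $\mu$. By part 3 of Lemma A.4, Lemma A.5 applies to its intersections with compact intervals. Property 1 gives the opposite inequality.

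*Property 4.* If $h$ is quadratic, then $T^h(\mathbf 1_I)$ is linear in $W$ and hence normal.

Conversely, $u\mapsto\nabla h(u,W(u))$ is a bounded measurable map into a separable $L^2$ space. The Lebesgue differentiation theorem gives, for $\mu$-almost every $u$,
$$
T^h(\mathbf 1_I)/\mu(I)\to\nabla h(u,W(u))\quad\text{in }L^2 \tag{A.10}
$$
as continuity intervals centred at $u$ shrink. So $\nabla h(u,W(u))$ is normal. Its law is also the image of the law of $W(u)$ under a map $y\mapsto a+By$, with $B$ symmetric and non-negative definite.

Two gradients of convex functions that send an absolutely continuous law to the same law agree almost everywhere (McCann, 1995). Hence $\nabla h(u,y)=a+By$. Since $0\le h\le C|y|^2$, the function $h(u,\cdot)$ is a quadratic form. ∎

### Proof of Theorem 2.2

We show that each of the three statements is equivalent to the following one:

**(P)** Every profile satisfies $h(u,\cdot)=q_{\theta(u)}$ for $\mu$-almost every $u\in O$.

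Given a profile, put $\ell(u,y)=q_{\theta(u)}(y)-h(u,y)\ge0$. We use Theorem 2.1, controlling the tails of $L_n(J)$ by $\mathbb E|W_n(u)|\le C\sqrt{u(1-u)}$. Along the subsequence of the profile,
$$
L_n(J)-T_n(J)\to_d\int J(u)\nabla\ell(u,W(u))\,\mu(du). \tag{A.11}
$$
The set $\{J\ne0\}\setminus O$ consists of discontinuities of $J$ and is $\mu$-null. Hence (P) implies statements 1 and 2.

*Statement 2 implies (P).* Apply (A.10) to both $h$ and $q_{\theta(\cdot)}$. For $\mu$-almost every $u\in O$, the vectors $\nabla h(u,W(u))$ and $A_{\theta(u)}W(u)$ have the same law. McCann's theorem gives (P).

*Statement 1 implies (P).* The integral in (A.11) vanishes almost surely. By the Cameron–Martin theorem, it still does when $W$ is replaced by $W+\varphi$, with $\varphi\in C_c^1((0,1);\mathbb R^k)$. Put $\bar\ell(u,y)=\mathbb E\,\ell(u,W(u)+y)$. Taking expectations and subtracting gives
$$
\int J(u)\big[\nabla\bar\ell(u,\varphi(u))-\nabla\bar\ell(u,0)\big]\mu(du)=0.
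$$
Let $\varphi$ converge boundedly to $y\mathbf 1_I$, for arbitrary compact intervals $I$ and rational $y$. It follows that $\bar\ell(u,\cdot)$ is affine for $\mu$-almost every $u\in O$. Being non-negative, it is constant. Gaussian convolution is injective on functions of polynomial growth, so $\ell(u,\cdot)$ is constant as well. Its value is $\ell(u,0)=0$.

*Statement 3 implies (P).* In a saturated design, $\mathcal V(y)$ has one element, and (A.9) gives $j_\theta=q_\theta$. If $Q$ is smooth in the mean on $O$, use part 2 of Lemma A.4 and Lemma A.5. In either case, property 1 of Theorem 2.1 completes the argument.

*(P) implies statement 3.* Let the design be unsaturated. Then $S$ contains $k+1$ disjoint sets of positive probability. A linear combination of their indicators gives a bounded $\chi$, not almost surely zero, with $\mathbb E[X\chi(X)]=0$.

Let $u_0\in O$ be a $\mu$-Lebesgue point of both $\theta(\cdot)$ and $A_{\theta(\cdot)}$, with $\theta_0=\theta(u_0)\in\Theta$. The map $x\mapsto x/x^\top\theta_0$ is injective on $S$, because the first coordinate of $x$ is $1$. It therefore sends the signed measure $\chi(x)\,x^\top\theta_0\,\mathbb P(X\in dx)$ to a non-zero measure. By the Cramér–Wold argument, there is $y$ such that $v=v_{\theta_0,y}$ also sends it to a non-zero measure. Put
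$$
\mathbf f(s)=\mathbb E\big[\chi X\,\mathbf 1\{v>s\}\big],\qquad f=\theta_0^\top\mathbf f .
$$
These functions are bounded and have compact support. We have $f\ne0$ in $L^1$, and
$$
\int f=\mathbb E[\chi\,v\,X^\top\theta_0]=\mathbb E[\chi X^\top]A_{\theta_0}y=0.
$$

Let $I\subset O$ be a continuity interval centred at $u_0$. The constants below may depend on $u_0$ but not on $I$. For $|a|\le1$, the function $v+a\chi$ belongs to $\mathcal V(y)$. By (A.5),
$$
D_n(u,v+a\chi)=D_n(u,v)+\int_0^a\phi_u(s)\,ds,\qquad
\phi_u(s)=\varepsilon^{-1}\mathbb E\big[\chi X^\top\beta(u+\varepsilon(v+s\chi))\big].
$$
Fix $\tau\in(0,1)$ and choose $a=-\tau\operatorname{sign}\phi_u(0)$. Lemma A.2 gives
$$
\tau|\phi_u(0)|\le D_n(u,v)-H_n(u,y)+\int_{-\tau}^\tau|\phi_u(s)-\phi_u(0)|\,ds .
$$
By Fubini's theorem, $\int_I|\phi_u(s)-\phi_u(0)|\,du\le C|s|(\mu(I)+o(1))$, uniformly in $|s|\le1$. By (P), $\int_IH_n(u,y)\,du\to\int_Iq_{\theta(u)}(y)\,\mu(du)$ along the whole sequence. Using (A.6), we obtain
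$$
\tau\limsup_n\int_I|\phi_u(0)|\,du\le\int_I\Big(\tfrac12\mathbb E[v^2X^\top\theta(u)]-q_{\theta(u)}(y)\Big)\mu(du)+C\tau^2\mu(I).
$$
The integrand on the right vanishes at the Lebesgue point $u_0$, so its integral is $o(\mu(I))$ as $I$ shrinks. Since $\tau$ is arbitrary,
$$
\limsup_n\int_I|\phi_u(0)|\,du=o(\mu(I)).
$$

On the other hand, $\phi_u(0)=\varepsilon^{-1}\int\mathbf f((t-u)/\varepsilon)^\top\theta(t)\,\mu(dt)$. As the endpoints of $I$ carry no mass,
$$
N(f,\mathbf 1_I\mu)\le\limsup_n\int_I|\phi_u(0)|\,du+C\int_I|\theta-\theta_0|\,d\mu=o(\mu(I)).
$$
Part 1 of Lemma A.4 now gives $N(f_*,\mathbf 1_I\mu)=o(\mu(I))$. This holds at $\mu$-almost every $u_0\in O$.

Let $B$ be an open interval with compact closure in $O$, and let $\eta>0$. By the Vitali–Besicovitch covering theorem, $B$ is, up to a $\mu$-null set, a countable disjoint union of intervals $I$ with $N(f_*,\mathbf 1_I\mu)\le\eta\mu(I)$. The seminorm $N(f_*,\cdot)$ is continuous in total variation, so $N(f_*,\mathbf 1_B\mu)\le\eta\mu(B)$. Hence $\mathbf 1_B\mu$ is flat, and part 2 of Lemma A.4 gives (2.4). ∎

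### Proof of Theorem 4.1

Let $x_1,\dots,x_k$ be the vertices of a simplex $\mathcal C$, and let $b_1,\dots,b_k$ be the dual basis. Then $\Psi_\theta(z)=\sum_lx_l^\top\theta\,(b_l^\top z)_+$, and so
$$
j_\theta(y)=\tfrac12\sum_lx_l^\top\theta\,\frac{(b_l^\top y)^2}{b_l^\top m}.
$$
The numbers $b_l^\top m$ are the barycentric coordinates of $m$. This proves part 1.

In part 3, $K_{e_1}$ consists of the pairs $(a,b')$ for which the dual norm of $b'$ is at most $\min(a,1-a)$. Hence
$$
\Psi_{e_1}(y_1,y')=\tfrac12(y_1+\|y'\|)_++\tfrac12(y_1-\|y'\|)_+ .
$$
Formula (2.2) with $m=e_1$ gives the claim.

For part 2 we use coherent monotone paths, as in Billera and Sturmfels (1992). The set $K_\theta$ is a $k$-dimensional polytope, and each of its facets contains $0$ or $\theta$. Let $m$ lie in the relative interior of $\mathcal C$ and be orthogonal to no edge of $K_\theta$.

For $y$ outside finitely many hyperplanes, the maximizer of $b^\top(y+tm)$ over $K_\theta$ follows an edge path from $0$ to $\theta$ as $t$ increases. Let $\mathcal B(y)$ be the set of its edge vectors, which is locally constant in $y$. An edge vector $b$ has $b^\top m>0$ and is traversed at $t=-b^\top y/b^\top m$. Thus no two of these vectors are parallel, and
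$$
\Psi_\theta(y+tm)=\sum_{b\in\mathcal B(y)}\big(b^\top(y+tm)\big)_+ .
$$
Since $\Psi_\theta(-z)=\Psi_\theta(z)-\theta^\top z$, we obtain
$$
j_\theta(y)=\tfrac12\,y^\top\Big(\sum_{b\in\mathcal B(y)}\frac{bb^\top}{b^\top m}\Big)y .
$$
If $j_\theta$ is quadratic, the matrix in parentheses does not depend on $y$. There are finitely many sets of pairwise non-parallel edge vectors. Distinct sets give distinct homogeneous rational functions of $m$, because the polar part along $b^\top m=0$ determines $b$. So, for $m$ outside a null set, a quadratic $j_\theta$ forces all the sets $\mathcal B(y)$ to equal one set $\mathcal B$. Then $K_\theta=\sum_{b\in\mathcal B}[0,b]$.

Every facet of this sum contains $0$ or $\theta$. Therefore $\mathcal B$ lies on one side of every hyperplane spanned by its elements. Choose a basis $b_1,\dots,b_k$ from $\mathcal B$. Any further element $b$ has non-negative coordinates in this basis, and at least two of them are positive, say the first two. The hyperplane spanned by $b,b_3,\dots,b_k$ then strictly separates $b_1$ from $b_2$, which is impossible.

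Hence $\mathcal B$ is a basis. Near $0$, the set $K_\theta$ coincides with the cone dual to $\mathcal C$. That cone is therefore simplicial, and $\mathcal C$ is a simplex. ∎

### Proof of Theorem 4.2

Write $j=j_{e_1}$ and $q=q_{e_1}$. We prove the inequality for $T^h(J)$ whenever $h(u,\cdot)\in\{j,q\}$ almost everywhere. We also show that it is strict if the design is unsaturated and $\int_{\{h=j\}}J\,d\mu>0$.

After the substitution $y=\Sigma^{1/2}z$, we may take $\Sigma$ to be the identity, so that $q(y)=|y|^2/2$. The function $\nu=\sqrt{2j}$ is a seminorm. Property 1 of Theorem 2.1 gives $\nu(y)\le|y|$, and hence $|\nabla j|\le\nu$.

Put $a(u)^2=\mathbb E|\nabla h(u,G)|^2$, where $G$ is standard normal. Then $a(u)^2\le k$, with strict inequality when $h(u,\cdot)=j\ne q$. The gradients are odd and homogeneous of degree one. Their Hermite expansions have no constant term, and $W(s)$ and $W(t)$ are positively correlated, so
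$$
\mathbb E\big[\nabla h(s,W(s))^\top\nabla h(t,W(t))\big]\le(s\wedge t-st)\,a(s)a(t).
$$
Integrating against $J(s)J(t)\,\mu(ds)\mu(dt)$ proves the inequality.

For strictness, it remains to show that $j\ne q$ in an unsaturated design. Otherwise (P) would hold for Bernoulli errors and $J=1$. Their quantile function would then be smooth in the mean, although it has a jump. ∎

### Proof of Theorem 3.1

Keep the notation $j,q$. Choose non-degenerate compact intervals $I_0\subset\operatorname{int}I$ with $I\subset(p,1)$. Let $\mathcal M$ be the space of probability measures on $I_0$, which is compact and metrizable in the weak topology. For $\pi\in\mathcal M$, let the error have the quantile function $Q_\pi(u)=u+\pi([0,u))$, and put
$$
G_n(\pi,y)=\int_IH_n(u,y)\,du-|I|\,q(y).
$$
Replacing $\pi$ by $\pi'$ changes $\Gamma_u(g)=Pr_{u,g}$ by at most $\|Q_\pi-Q_{\pi'}\|_1+|Q_\pi(u)-Q_{\pi'}(u)|$, uniformly in $g$. Hence $G_n(\cdot,y)$ is either identically infinite or continuous.

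By Theorem 2.1, $G_n(\pi,y)\to q(y)$ for absolutely continuous $\pi$, and $G_n(\pi,y)\to j(y)$ for finitely supported $\pi$. Both classes are dense in $\mathcal M$. Enumerate the rational vectors as $y_1,y_2,\dots$. For each $l$ and each $f\in\{j,q\}$, the set
$$
\bigcup_{n\ge l}\Big\{\pi:\max_{i\le l}|G_n(\pi,y_i)-f(y_i)|<1/l\Big\}
$$
is open and dense. The non-atomic measures form a dense $G_\delta$ set. By Baire's theorem, some non-atomic $\pi$ belongs to all the displayed sets. The corresponding cdf is $1$-Lipschitz and strictly increasing on $[0,2]$.

For this $\pi$, we obtain two subsequences with profiles $h$ and $h'$. By property 3 of Theorem 2.1, both equal $q$ Lebesgue-almost everywhere. Therefore
$$
\int h(u,y)\,\pi(du)=q(y),\qquad\int h'(u,y)\,\pi(du)=j(y).
$$
By property 1, $h=q$ and $h'=j$ hold $\pi$-almost everywhere. Take $J=\mathbf 1_{(p,1)}$. Then $T^h(J)\sim\mathcal N(0,V(J))$, whereas the preceding proof shows that $T^{h'}(J)$ has a strictly smaller value of $\mathbb E[T^\top\Sigma T]$. The two subsequential limit laws differ. ∎
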